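\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}_T}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}

\title{A Fifth-Root Law for the Price of Causality in Age of Information With a Per-Slot Storage Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a base station that forwards randomly arriving updates over an erasure channel and pays $c\geq1$ for each slot in which it stores an update. It can store an update for at most $m$ slots, and it sees the channel $w$ slots ahead. Banerjee, Ulukus and Ephremides minimized the age of information plus the storage cost for $m=1$ and $w=0$. For independent Bernoulli arrivals and erasures, we find the optimal cost within a factor of $16$ for all $m$ and $w$. In the worst case over the arrival and erasure probabilities, its ratio to the cost of a clairvoyant schedule is $\Theta(1+\min\{\frac{m+1}{w+1},(\frac{c}{w+1})^{1/5}\})$. A policy that knows no statistics attains this order, even if only one of the two processes is Bernoulli and the other is arbitrary and independent of it. For $w=0$ and finite $m$, the worst ratio over all $c$ in the Bernoulli model is exactly $m+1$.
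\end{abstract}

\section{Introduction}
We consider a status update link in which packets reach a base station (BS) at random times, and any transmission to the user may be erased. Freshness is measured by the age of information \cite{kaul,survey}. A buffer lets the BS try again after an erasure, and the effect of a free buffer on the age is studied in \cite{hsu,kadota}. Other works put a price or a budget on memory access, sampling or transmission \cite{ramani,saurav,tradeoffs}. Banerjee, Ulukus and Ephremides \cite{source} put the price on the buffer itself. In their model, a packet arrives with probability $p$, a transmission succeeds with probability $q$, and a payment of $c$ keeps a packet for one more slot. They show that a switching type policy, which stores when the age is large enough, is optimal among causal policies.

Two restrictions limit this optimum: the one-slot lifetime of a stored packet, and causality. We ask how much can be gained by lifting them. We allow a lifetime of $m$ slots and a channel forecast of $w$ slots, and we compare with a clairvoyant BS that knows the whole future. Following \cite{li}, we call the ratio of the two costs the price of causality. Bounds on such ratios for random inputs go back to prophet inequalities \cite{krengel}. We charge $c$ for each slot in which the buffer is occupied. For $m=1$, this is the cost of \cite{source}. For $m>1$, it is the charge obtained by relaxing the shared buffer constraint that motivates \cite{source}.

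The closest earlier results concern a transmission cost. For an arbitrary ON/OFF channel whose current state is observed, \cite{tseng} gives an asymptotic ratio of $e/(e-1)$, and \cite{liu} gives a ratio of $3$ without asymptotics. Time-varying costs are treated in \cite{hsutseng}. For random arrivals, \cite{saurav} bounds the ratio in terms of the mean and the variance of the inter-arrival time. Channel forecasts for multi-user age scheduling appear in \cite{adversarial}. In online batching with Poisson arrivals, the gap to the offline optimum shrinks exponentially with the look-ahead \cite{batching}. Storage differs from these settings in that the BS pays for an unknown duration, and a dropped packet cannot be recovered. We know of no earlier bound on the price of causality for a storage cost.

In this paper, we first determine the optimal cost in the Bernoulli model within a factor of $16$ for all $p,q,m,w$ and $c\geq1$ (Theorem~\ref{th:value}). We show that clairvoyance improves the optimum of \cite{source} by a factor of at most $2$, and that $2$ is sharp (Theorem~\ref{th:sharp}). With an unlimited lifetime, however, the worst-case price of causality is of order $1+(c/(w+1))^{1/5}$. Thus, no fixed amount of look-ahead gives a constant ratio, in contrast to \cite{tseng,liu}. The lower bound holds for policies that know $p$, $q$ and all future arrivals (Theorem~\ref{th:lower}). The matching policy knows none of these, and it needs only one of the two independent processes to be Bernoulli (Theorem~\ref{th:upper}).

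\section{System Model and Problem Formulation}
Let $\lambda_t=1$ if a packet arrives in slot $t$, and let $\gamma_t=1$ if the channel is ON in slot $t$. Otherwise these variables are $0$. We call the two sequences the input, and we start the system with $\lambda_0=\gamma_0=1$. In the \emph{Bernoulli model}, the variables with $t\geq1$ are independent, with $\Prob(\lambda_t=1)=p$ and $\Prob(\gamma_t=1)=q$, where $0<p,q<1$.

In slot $t$, the BS transmits the fresh packet if there is one, and otherwise the stored packet if there is one. A fresh packet replaces a stored one. The user receives the transmission if and only if $\gamma_t=1$, and the acknowledgement reaches the BS at the start of slot $t+1$. The action $a_t=1$ keeps the transmitted packet for slot $t+1$ at a cost $c\geq1$, and $a_t=0$ leaves the buffer empty. A packet that arrives in slot $g$ can be kept until slot $g+m$ at the latest, where $m\in\{1,2,\ldots\}\cup\{\infty\}$.

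The age at the end of slot $t$ is $v_t=t+1-g$, where $g$ is the arrival slot of the freshest packet received so far. The cost of the first $T$ slots is
\begin{align}
J_T=\sum_{t=0}^{T-1}(v_t+c\,a_t).
\end{align}
We write $\OPT$ for the minimum of $J_T$ over all feasible action sequences for the realized input.

Let $\Pi_0$ be the set of causal policies, which choose $a_t$ from the arrivals and acknowledgements seen so far. For $w\geq1$, a policy in $\Pi_w$ also knows $\gamma_0,\ldots,\gamma_{t+w}$. Policies may use coins that are independent of the input. In the Bernoulli model, we define
\begin{align}
\Delta_w&=\inf_{\pi\in\Pi_w}\limsup_{T\to\infty}\frac1T\E_\pi[J_T],\\
\Delta_\infty&=\limsup_{T\to\infty}\frac1T\E[\OPT].
\end{align}
The problem of \cite{source} is that of $\Delta_0$ with $m=1$. Our goal is to characterize the price of causality $\Delta_w/\Delta_\infty$. Throughout, $W=w+1$ and, for finite $w$,
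\begin{align}\label{eq:R}
R=\min\left\{\frac{m+1}{W},\ \Big(\frac{c}{W}\Big)^{1/5}\right\}.
\end{align}

\section{Algorithm and Analysis}
We first describe a schedule by the deliveries that it makes. We fix $T$, and sums over $t$ run from $0$ to $T-1$.

\textit{Opportunities:} An interval of slots $[g,u]$ with $u<T$ and $0\leq u-g\leq m$ is an opportunity if $g$ is its only arrival slot and $u$ is its only ON slot. Its \emph{wait} is $u-g$. Distinct opportunities are disjoint. If $\lambda_g=\gamma_u=1$, $u<T$ and $0\leq u-g\leq m$, then $[g,u]$ contains an opportunity, namely any minimal subinterval with the same property.

A schedule \emph{uses} the opportunity $[g,u]$ if $a_g=\cdots=a_{u-1}=1$. Opportunities of wait $0$ are always used. The first receptions of packets correspond exactly to the used opportunities. We write $\cO$ for the set of all opportunities, and $\cO_r$ for those with wait less than $r$.

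\textit{Age of a family:} Let $\cA$ be a family of disjoint intervals $[g_i,u_i]\subseteq[0,T-1]$, $0\leq i\leq n$, listed in increasing order, with $g_0=u_0=0$. We define
\begin{align}
v_t(\cA)=t+1-\max\{g_i:u_i\leq t\}
\end{align}
and $V(\cA)=\sum_t v_t(\cA)$. A schedule that uses exactly $\cA$ has age $v_t(\cA)$, and enlarging $\cA$ cannot increase this age. A set of slots containing $0$ is regarded as a family of one-point intervals.

Put $x_i=g_i-g_{i-1}$ and $y_i=u_{i+1}-u_i$, with $u_{n+1}=T$. We have $v_t(\cA)\geq t+1-g_{i-1}$ for $g_{i-1}\leq t<g_i$, and $v_t(\cA)\geq t+1-u_i$ for $u_i\leq t<u_{i+1}$. Thus,
\begin{align}\label{eq:squares}
\sum_{i=1}^n x_i^2\leq2V(\cA),\qquad\sum_{i=0}^n y_i^2\leq2V(\cA).
\end{align}
If $\cA^*$ is the family used by an optimal schedule, then
\begin{align}\label{eq:opt}
\OPT=V(\cA^*)+c\sum_{[g,u]\in\cA^*}(u-g)\geq V(\cO).
\end{align}

Our lower bounds rest on the following lemma, which says that the cost is large when short waits are rare and long waits are expensive.

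\begin{lemma}\label{lem:lower}
Consider the Bernoulli model, an integer $r\geq1$ and a number $\kappa>0$. For each $T$, take any schedule, causal or not, and let $K$ be the number of used opportunities with wait at least $r$. If $c\,\E\sum_t a_t\geq\kappa\,\E K$ for every $T$, then
\begin{align}
\liminf_{T\to\infty}\frac1T\E[J_T]\geq\frac{1}{rpq+\kappa^{-1/2}}.
\end{align}
\end{lemma}
\begin{proof}
Let $0\leq x\leq t$. We have $v_t>x$ unless the window $(t-x,t]$ contains a used opportunity. The window contains at most $rx$ pairs $(g,u)$ with $0\leq u-g<r$. For each pair, the event $\lambda_g\gamma_u=0$ is decreasing in the input and has probability $1-pq$. By Harris's inequality \cite{harris}, decreasing events of independent binary variables occur together with probability at least the product of their probabilities. Hence, with $\beta=(1-pq)^r$,
\begin{align}
\Prob(v_t>x)\geq\beta^x-\E K_{t,x},
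\end{align}
where $K_{t,x}$ counts the used opportunities with wait at least $r$ that end in the window. Note that $\sum_tK_{t,x}\leq xK$.

Let $X=\lfloor\sqrt\kappa\rfloor$ and $S=\sum_{x=0}^X\beta^x$. Summing over $0\leq x\leq X$ and $X\leq t<T$, we get
\begin{align}
\E\sum_t v_t\geq(T-X)S-\frac{X(X+1)}2\,\E K.
\end{align}
As $X(X+1)/2\leq\kappa$, adding the storage cost gives $\E[J_T]\geq(T-X)S$. Finally, $(1-\beta)S=1-\beta^{X+1}$ and $S/(X+1)\geq\beta^{X+1}$, so that $S\,(1-\beta+\frac1{X+1})\geq1$. The claim follows from $1-\beta\leq rpq$ and $X+1>\sqrt\kappa$.
\end{proof}

We apply Lemma~\ref{lem:lower} in three ways. First, every schedule satisfies its hypothesis with $\kappa=cr$. Second, if $m$ is finite and $r=m+1$, then $K=0$ and $\kappa$ can be arbitrarily large. Thus,
\begin{align}\label{eq:lowoff}
\Delta_\infty\geq\frac1{rpq+(cr)^{-1/2}},\qquad\Delta_\infty\geq\frac1{(m+1)pq}.
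\end{align}
Third, consider a policy in $\Pi_w$ and take $r=W$. A used opportunity with wait at least $W$ that ends in slot $u$ requires $a_{u-W}=1$ and $\gamma_u=1$. These two events are independent, so $\E K\leq q\,\E\sum_ta_t$. We can therefore take $\kappa=c/q$, and obtain
\begin{align}\label{eq:lowon}
\Delta_w\geq\frac1{Wpq+\sqrt{q/c}}.
\end{align}
The independence, and hence (\ref{eq:lowon}), remains valid if the policy is told the whole arrival sequence in advance.

Next, we bound the age of a schedule that uses all opportunities with short waits.

\begin{lemma}\label{lem:scan}
In the Bernoulli model, for $1\leq r\leq m+1$,
\begin{align}
\E[v_t(\cO_r)]\leq\frac1p+\frac1q+\frac1{rpq}.
\end{align}
\end{lemma}
\begin{proof}
For this proof only, draw independent Bernoulli variables for all slots $t\leq0$ as well. We scan backwards from slot $t$. We skip OFF slots until we meet an ON slot $u$, and then inspect $u,u-1,\ldots,u-r+1$ for an arrival. If there is none, we repeat from slot $u-r$. Suppose that the scan stops at an arrival in slot $g$. Then $v_t(\cO_r)\leq t+1-g$, because either $g\leq0$, or $[g,u]$ contains an opportunity in $\cO_r$.

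Now, $t+1-g$ is the number of scanned slots. The number $G$ of inspected slots is geometric with mean $1/p$, and it is independent of the channel. There are at most $1+G/r$ runs of skipped slots. Their lengths depend only on the channel, and each has mean $(1-q)/q$. Taking expectations completes the proof.
\end{proof}

We can now state the order of the optimal cost. With $1/\infty=0$, we define
\begin{align}
L&=\frac1p+\frac1q+\frac1{(m+1)pq},\qquad B=\Big(\frac c{pq}\Big)^{1/3},\\
\Phi_w&=L+\min\left\{\frac1{pq},\ \sqrt{\frac cq},\ B+\frac1{Wpq}\right\}.
\end{align}

\begin{theorem}\label{th:value}
In the Bernoulli model, for all $p,q,m$, all $c\geq1$ and all $w\in\{0,1,\ldots\}\cup\{\infty\}$,
\begin{align}
\Phi_w/8\leq\Delta_w\leq2\Phi_w.
\end{align}
\end{theorem}
\begin{proof}
Let $r^*=(cp^2q^2)^{-1/3}$, so that $1/(r^*pq)$, $\sqrt{cr^*}$ and $cpq(r^*)^2$ all equal $B$.

We start with the lower bound. For $x\leq t$, we have $v_t>x$ if $(t-x,t]$ contains no arrival, and also if it contains no ON slot. Hence, $\Delta_w\geq\max\{1/p,1/q\}$, and (\ref{eq:lowoff}) gives $L\leq3\Delta_w$. Next, we use (\ref{eq:lowoff}) with $r=\lceil r^*\rceil$. It gives $\Delta_w\geq1/(2pq)$ if $r^*\leq1$, and $\Delta_w\geq B/3$ if $r^*>1$. Thus, $\min\{1/(pq),B\}\leq3\Delta_w$. From (\ref{eq:lowon}), $\min\{\sqrt{c/q},1/(Wpq)\}\leq2\Delta_w$, which is trivial for $w=\infty$. The minimum in $\Phi_w$ is at most the sum of these two minima. Therefore, $\Phi_w\leq8\Delta_w$.

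For the upper bound, we use one policy for each term in the minimum. The first policy never stores. Its age is reset to $1$ with probability $pq$ in each slot, so its average cost is $1/(pq)$.\footnote{This differs from the expression given for this policy in \cite{source}. We do not use the closed forms of \cite{source}.}

The second is a switching policy as in \cite{source}, with threshold $\theta=\sqrt{c/q}$. If a packet arrives in slot $g\geq1$ and $v_{g-1}\geq\theta$, it is kept until it is acknowledged, is replaced or expires. Every opportunity $[g,u]$ is either used or has $v_{g-1}<\theta$. Thus, $v_t\leq\theta+v_t(\cO)$, and $\E v_t\leq\theta+L$ by Lemma~\ref{lem:scan}. Whenever $a_t=\gamma_t=1$, the arrival slot of the user's freshest packet advances by at least $\theta$, and this can happen at most $T/\theta$ times. As $a_t$ is independent of $\gamma_t$, we get $q\,\E\sum_ta_t\leq T/\theta$. The average cost is at most $L+\theta+c/(q\theta)=L+2\sqrt{c/q}$.

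The third policy has an integer parameter $1\leq r\leq\min\{W,m+1\}$. Suppose that a packet arrives in slot $g$, and let $u\geq g$ be the first ON slot from then on. If $1\leq u-g<r$, the packet is kept until slot $u$, unless it is replaced. This policy is in $\Pi_w$ and uses all of $\cO_r$. Its average storage cost is at most $cp\sum_{s=1}^{r-1}qs$. By Lemma~\ref{lem:scan},
\begin{align}\label{eq:window}
\Delta_w\leq\frac1p+\frac1q+\frac1{rpq}+cpq\,\frac{r(r-1)}2.
\end{align}
Take $r=\min\{W,m+1,\lceil r^*\rceil\}$. Then $r(r-1)/2\leq(r-1)^2\leq(r^*)^2$, and (\ref{eq:window}) is at most $L+2B+1/(Wpq)$. The best of the three policies has cost at most $2\Phi_w$.
\end{proof}

The lower bound in Theorem~\ref{th:value} allows advance knowledge of all arrivals. Such knowledge is therefore worth at most a constant factor. Knowledge of the channel can be worth more, and for a fixed lifetime we can say exactly how much.

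\begin{theorem}\label{th:sharp}
In the Bernoulli model with finite $m$,
\begin{align}
\sup_{p,q,c}\frac{\Delta_0}{\Delta_\infty}=m+1.
\end{align}
In particular, the supremum is $2$ in the model of \cite{source}.
\end{theorem}
\begin{proof}
The upper bound follows from $\Delta_0\leq1/(pq)$ and (\ref{eq:lowoff}). For the converse, take $p=q=\epsilon$ and $c=\epsilon^{-7/2}$. From (\ref{eq:lowon}), $\Delta_0\geq1/(\epsilon^2+\epsilon^{9/4})$. From (\ref{eq:window}) with $r=m+1$, $\Delta_\infty\leq\epsilon^{-2}/(m+1)+O(\epsilon^{-3/2})$. Now let $\epsilon\to0$.
\end{proof}

We next fix $c$. The hard instance has arrivals and ON slots that rarely coincide, but are often close enough for a clairvoyant BS to connect them cheaply.

\begin{theorem}\label{th:lower}
For all $c\geq1$, all $m$ and all finite $w$, there are $p$ and $q$ such that $\Delta_w\geq(R/8)\Delta_\infty$ in the Bernoulli model. This remains true if policies know all arrivals in advance.
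\end{theorem}
\begin{proof}
As $\Delta_w\geq\Delta_\infty$, we may assume that $R\geq8$. We choose
\begin{align}
r=\lfloor RW\rfloor,\qquad p=\frac1r,\qquad q=\frac1{\sqrt{cr}}.
\end{align}
Then $r\geq7RW/8$, and (\ref{eq:R}) gives $r\leq m+1$ and $r\leq c/R^4$. Applying (\ref{eq:window}) to the clairvoyant BS, we get
\begin{align}
\Delta_\infty\leq r+\tfrac52\sqrt{cr}\leq\tfrac72\sqrt{cr}.
\end{align}
On the other hand, (\ref{eq:lowon}) gives
\begin{align}
\Delta_w\geq\frac{\sqrt{cr}}{W/r+(r/c)^{1/4}}\geq\tfrac7{15}R\sqrt{cr}.
\end{align}
The ratio is at least $2R/15\geq R/8$.
\end{proof}

We now show that Theorem~\ref{th:lower} is tight, for a class of inputs that is much larger than the Bernoulli model.

\textit{Balance policy:} The policy is given in Algorithm~\ref{alg:1}. If it sees the next ON slot, it compares the price of reaching that slot with the age cost accumulated so far. This is the break-even idea of online TCP acknowledgement \cite{dooly}, which is used for the age in \cite{liu}. Otherwise, it stores at random, with a probability that keeps the expected storage cost below the age cost. The policy belongs to $\Pi_w$. For $w=0$, the forecast rule never applies, and only acknowledgements are used.

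\begin{algorithm}[t]
\caption{Balance policy}\label{alg:1}
\begin{algorithmic}
\State \textbf{Inputs}: $c$, $m$, $w$, and i.i.d.\ uniform $U_1,U_2,\ldots\in[0,1]$
\For{each arrival slot $g\geq1$}
\State Replace the stored packet, if any, by the new one
\If{the first ON slot $u\geq g$ has $1\leq u-g\leq\min\{w,m\}$ and $c(u-g)\leq v_{g-1}^2$}
\State \emph{Forecast rule}: keep the packet until slot $u$, unless it is replaced
\ElsIf{$U_g\leq v_{g-1}/c$}
\State \emph{Coin rule}: keep the packet until it is acknowledged, is replaced or expires
\Else
\State Do not store the packet
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:storage}
For every fixed input, the balance policy satisfies $\E[J_T]\leq4\,\E\sum_tv_t$.
\end{lemma}
\begin{proof}
Consider the coin rule first. For an arrival slot $g\geq1$, let $I_g$ be the set of slots $t$ with $g\leq t<\min\{g+m,T\}$ such that $(g,t]$ has no arrival and $[g,t)$ has no ON slot. These sets are disjoint and depend only on the input. If the coin rule is applied at $g$, it costs $c|I_g|$, and this has probability at most $\E[v_{g-1}]/c$. Whatever the policy does, $v_{g-1}\leq v_{t-1}$ for $t\in I_g$. Thus, the expected cost of the coin rule is at most $\sum_g|I_g|\,\E v_{g-1}\leq\E\sum_tv_t$.

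Now, group the applications of the forecast rule before slot $T$ by their target slot $u$, and let $g$ be the first arrival in a group. The group stores only within $[g,u)$, so it costs at most $c(u-g)\leq v_{g-1}^2$. Let $g^-=g-v_{g-1}$, which is the arrival slot of the freshest packet received before slot $g$. For $g^-\leq t<g$ we have $v_t\geq t+1-g^-$, and hence
\begin{align}
v_{g-1}^2\leq2\sum_{t=g^-}^{g-1}v_t.
\end{align}
Every later arrival before slot $u$ sees a shorter wait and a larger age, so the forecast rule applies to it too. Therefore, the user receives in slot $u$ a packet that arrived in slot $g$ or later. The next group starts after slot $u$, so the intervals $[g^-,g)$ of different groups are disjoint. The forecast rule thus costs at most $2\sum_tv_t$. Adding the age cost completes the proof.
\end{proof}

To bound the age, we need to know what happens when deliveries are deleted at random.

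\begin{lemma}\label{lem:thin}
Let $\cA'$ be obtained from a family $\cA$ by retaining $[0,0]$, and retaining each other interval independently with probability at least $\rho>0$. Then $\E V(\cA')\leq(2/\rho)V(\cA)$.
\end{lemma}
\begin{proof}
For $u_i\leq t<u_{i+1}$, the difference $v_t(\cA')-v_t(\cA)$ is the sum of $x_j$ over those $1\leq j\leq i$ for which the intervals $j,\ldots,i$ are all deleted. Writing $i=j+\ell$, we get
\begin{align}
\E V(\cA')-V(\cA)\leq\sum_{\ell\geq0}(1-\rho)^{\ell+1}\sum_{j=1}^{n-\ell}x_jy_{j+\ell}.
\end{align}
By the Cauchy--Schwarz inequality and (\ref{eq:squares}), each inner sum is at most $2V(\cA)$. Thus, the right side is at most $2(1/\rho-1)V(\cA)$.
\end{proof}

\begin{lemma}\label{lem:age}
Let $H=\sqrt{cW}$. For every fixed input and every $h>0$, the age under the balance policy satisfies
\begin{align}
v_t&\leq v_t(\cO_W)+H,\label{eq:a}\\
\sum_t\min\{v_t,H\}&\leq2\,\OPT,\label{eq:b}\\
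\E\sum_t(v_t-h)^+&\leq\max\{2,2c/h\}\,\OPT.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
Let $[g,u]$ be an opportunity with wait $s$ and with $u\leq t$. If it is used, then $v_t\leq t+1-g$. If it is not used, then $g\geq1$ and $v_t\leq v_{g-1}+t+1-g$. An unused opportunity with $s\leq w$ has $v_{g-1}<\sqrt{cs}$, by the forecast rule. In both cases,
\begin{align}\label{eq:visible}
v_t\leq t+1-g+\sqrt{cs}\qquad\text{if }s\leq w.
\end{align}
This proves (\ref{eq:a}).

Next, let $[g_i,u_i]$ be the intervals of $\cA^*$, with waits $s_i$. For $u_i\leq t<u_{i+1}$,
\begin{align}
\min\{v_t,H\}\leq v_t(\cA^*)+\sqrt{cs_i}.
\end{align}
This follows from (\ref{eq:visible}) if $s_i\leq w$, and from $H\leq\sqrt{cs_i}$ otherwise. We sum over $t$, and use $y_i\sqrt{cs_i}\leq(y_i^2+cs_i)/2$ together with (\ref{eq:squares}) and (\ref{eq:opt}). This proves (\ref{eq:b}).

Finally, let $\cO'$ consist of $[0,0]$ and the other opportunities $[g,u]$ with $U_g\leq h/c$. If such an opportunity is not used, then neither rule was applied at $g$, and so $v_{g-1}<h$. Thus, $(v_t-h)^+\leq v_t(\cO')$. Now, (\ref{eq:c}) follows from (\ref{eq:opt}) and Lemma~\ref{lem:thin} with $\rho=\min\{1,h/c\}$.
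\end{proof}

Lemma~\ref{lem:age} controls the age below $H$ and above $h$. The randomness of the input is needed only between these two levels.

\textit{Half-Bernoulli inputs:} We call an input half-Bernoulli if the arrival and channel sequences are independent, and at least one of them is i.i.d.\ for $t\geq1$. The other sequence is arbitrary. Examples are periodic arrivals with i.i.d.\ erasures, and Bernoulli arrivals with a Markov or nonstationary channel. By conditioning, we take the arbitrary sequence to be fixed. The \emph{anchor} of an opportunity $[g,u]$ is $g$ if the arrivals are fixed, and $u$ if the channel is fixed. We write $Z_r$ for the set of anchors of $\cO_r$.

The next lemma is the main step. It shows that the short waits form a random sample of the moderate waits, while the clairvoyant BS pays heavily for all longer waits.

\begin{lemma}\label{lem:main}
For a half-Bernoulli input, an integer $k\geq1$ and $h=2\sqrt{cWk^3}$,
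\begin{align}
\E\sum_t\min\{v_t(Z_W),h\}\leq2k\,\E[\OPT].
\end{align}
If $kW\geq m+1$, the same bound holds with $h=\infty$.
\end{lemma}
\begin{proof}
Suppose that the arrivals are fixed. For an arrival slot $1\leq z<T$, let $z'$ be the next arrival slot, or $\infty$ if there is none, and let $n_z=\min\{z'-z,m+1,T-z\}$. Then $z$ anchors an opportunity of wait $s$ with probability $q(1-q)^s$ for $s<n_z$, and with probability $0$ otherwise. The outcome depends only on the channel in $[z,z+n_z)$.

Suppose instead that the channel is fixed. For an ON slot $1\leq z<T$, let $z'$ be the previous ON slot, and let $n_z=\min\{z-z',m+1\}$. The corresponding probability is $p(1-p)^s$ for $s<n_z$, and $0$ otherwise. The outcome depends only on the arrivals in $(z-n_z,z]$.

In both cases, the outcomes for different $z$ are independent, and the probabilities are nonincreasing in $s$. Let $C=Z_{kW}$. It follows that, given $C$, the nonzero points of $C$ belong to $Z_W$ independently, each with probability at least $1/k$.

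Note that $v_t(Z)\leq v_t(\cA^*)$ whenever a set $Z$ contains all anchors of $\cA^*$. If $kW\geq m+1$, then $C$ is such a set. Hence, $V(C)\leq\OPT$, and Lemma~\ref{lem:thin} gives the claim with $h=\infty$.

In general, choose a set $Y\subseteq[0,T-1]\setminus C$, as a function of $C$ alone, that minimizes $V(C\cup Y)+ckW|Y|$. One candidate is the set of anchors of those intervals of $\cA^*$ whose wait is at least $kW$. Therefore, (\ref{eq:opt}) gives
\begin{align}\label{eq:psi}
V(C\cup Y)+ckW|Y|\leq\OPT.
\end{align}
Let $Y'$ retain each point of $Y$ with probability $1/k$, using new independent coins. We claim that
\begin{align}\label{eq:trunc}
\sum_t\min\{v_t(Z_W),h\}\leq V(Z_W\cup Y')+\frac{h^2}2|Y'|.
\end{align}
Indeed, let $z$ be the last point of $Z_W\cup Y'$ up to slot $t$. If $z\in Z_W$, the $t$th term on the left is at most $v_t(Z_W\cup Y')$. If $z\in Y'$, it exceeds this age by at most $(h-(t+1-z))^+$. As $\sum_{j\geq1}(h-j)^+\leq h^2/2$, we obtain (\ref{eq:trunc}).

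Given $C$, Lemma~\ref{lem:thin} applies to the subset $Z_W\cup Y'$ of $C\cup Y$, with $\rho=1/k$. The conditional expectation of the right side of (\ref{eq:trunc}) is therefore at most
\begin{align}
2kV(C\cup Y)+\frac{h^2|Y|}{2k}=2k\big(V(C\cup Y)+ckW|Y|\big).
\end{align}
Taking expectations and using (\ref{eq:psi}) completes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
For all $c\geq1$, all $m$, all finite $w$, every half-Bernoulli input and every $T$, the balance policy satisfies
\begin{align}\label{eq:upper}
\E[J_T]\leq(12R+28)\,\E[\OPT].
\end{align}
Consequently, in the Bernoulli model,
\begin{align}\label{eq:law}
\max\Big\{1,\frac R8\Big\}\leq\sup_{p,q}\frac{\Delta_w}{\Delta_\infty}\leq12R+28.
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:storage}, it suffices for (\ref{eq:upper}) to show that
\begin{align}\label{eq:goal}
\E\sum_tv_t\leq(3R+7)\,\E[\OPT].
\end{align}
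If $W>c$, then $H>c$. Adding (\ref{eq:b}) and (\ref{eq:c}) with $h=H$ gives (\ref{eq:goal}), even with the factor $4$.

Now, assume that $W\leq c$, so that $w\leq H$. Let $\delta=w$ if the anchors are arrival slots, and $\delta=0$ otherwise. We set $v_t(Z_W)=0$ for $t<0$. For $t\geq\delta$, the opportunity of the last anchor in $Z_W$ up to slot $t-\delta$ ends by slot $t$. It starts at most $w-\delta$ slots before that anchor. Hence,
\begin{align}
v_t(\cO_W)\leq v_{t-\delta}(Z_W)+w,
\end{align}
which also holds for $t<\delta$, as the age is at most $t+1$. With (\ref{eq:a}), this gives $v_t\leq v_{t-\delta}(Z_W)+2H$. Thus, for every $h$,
\begin{align}
\min\{v_t,h\}\leq2\min\{v_t,H\}+\min\{v_{t-\delta}(Z_W),h\}.
\end{align}
Take $k=\lceil R\rceil$, and take $h$ as in Lemma~\ref{lem:main}. That lemma and (\ref{eq:b}) give
\begin{align}\label{eq:middle}
\E\sum_t\min\{v_t,h\}\leq(2R+6)\,\E[\OPT].
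\end{align}
If $R=(m+1)/W$, then $kW\geq m+1$. We can take $h=\infty$, and (\ref{eq:goal}) follows. Otherwise, $R=(c/W)^{1/5}\geq1$, and
\begin{align}
\frac{2c}h=\sqrt{\frac c{Wk^3}}=\sqrt{\frac{R^5}{k^3}}\leq R.
\end{align}
The factor in (\ref{eq:c}) is then at most $R+1$, and adding (\ref{eq:middle}) gives (\ref{eq:goal}). Finally, (\ref{eq:law}) follows from (\ref{eq:upper}) and Theorem~\ref{th:lower}.
\end{proof}

The half-Bernoulli assumption cannot simply be dropped. Let $m=1$ and $w=0$. After slot $0$, let packets arrive exactly in the odd slots, let these slots be OFF, and let the even slots be ON independently with probability $q=c^{-1/2}$. Using every opportunity costs $O(1/q+cq)=O(\sqrt c)$ per slot. There is no opportunity of wait $0$ after slot $0$. For a causal policy, the proof of Lemma~\ref{lem:lower} thus applies with $r=1$, $\beta=1$ and $\kappa=c/q$, and it gives an average cost of at least $c^{3/4}$. The ratio is unbounded in $c$, although $R\leq2$.

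To see how the lifetime and the forecast interact, take $c>1$, $p=c^{-1/5}$ and $q=c^{-3/5}$. Theorem~\ref{th:value} gives
\begin{align}
\Delta_w=\Theta\left(c^{3/5}+\frac{c^{4/5}}{\min\{m+1,\,w+1\}}\right).
\end{align}
Here, the optimum of \cite{source} is of order $c^{4/5}$. An unlimited lifetime alone does not change this order, and neither does clairvoyance alone. Together they reduce it to $c^{3/5}$. By (\ref{eq:law}), with an unlimited lifetime, no other choice of $p$ and $q$ separates causal and clairvoyant storage by a larger order. Moreover, a constant ratio for all $p$ and $q$ is attainable if and only if $w+1=\Omega(\min\{m,c\})$. We have not optimized the constants in (\ref{eq:law}).

\end{document}
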